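# Converse Envelope Theorems: The Order of Smoothness of Value Functions in Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how smooth the value function of a deterministic discounted dynamic program can be. Take a compact state space in $\mathbb{R}^d$, a closed feasible correspondence and a continuous return, and add to the return a small random $C^\infty$ function of the state. We prove that almost surely, at every state and for every discount factor $\beta$, the pointwise Hölder order of the value function is at most $\log(1/\beta)/\lambda$, where $\lambda$ is the exponential rate at which nearby optimal paths spread. This requires no concavity, interiority or constraint qualification. For smooth returns on a convex state space, the bound is the exact order in three cases: at every interior state when the policy is smooth; at every interior state of a strongly concave program with interior solutions; and at almost every state of a nonconcave program with interior solutions and a twist condition.

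**Keywords** Envelope theorem · Dynamic programming · Lipschitz function · Hölder exponent · Lyapunov exponent · Prevalence

## 1 Introduction

An envelope theorem asserts that a value function has an expansion of some order, and computes it. For concave dynamic programs with interior solutions, Benveniste and Scheinkman [1] obtained the first order. Santos [2] obtained the second under strong concavity, and Araujo [3] showed by example that the third can fail.

Morand, Reffett and Tarafdar [4] proposed Lipschitz programs as the setting for envelope theorems without concavity or interiority. They showed that a constraint qualification makes every finite-horizon value function Lipschitz, and observed that the property need not pass to the limit. The usual remedy is to assume that discounting dominates the expansion of the constraints, as in Hinderer [5] or Maroto and Moran [6]. This leaves two questions. Is such domination necessary? And what is the actual order of smoothness of the value function at a given state?

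No answer in terms of the dynamics can hold for all returns. For any continuous map $g$, the return $-|y-g(x)|^2$ has policy $g$ and value function zero. We show that such cancellations are exceptional. For almost every smooth perturbation of the return,

$$\text{order of smoothness of } V \text{ at } x\ \le\ \frac{\text{discount rate}}{\text{spreading rate of optimal paths at } x}.$$

One null set of perturbations serves for all states and all discount factors. We then prove the reverse inequality in the three smooth cases listed in the abstract.

The ratio itself is familiar as a lower bound for Hölder exponents below one. See Bardi and Capuzzo-Dolcetta [7] and, for a fixed policy, Wang, Herbert and Gao [8] and Harder and Peitz [9]; the last two papers also give extremal examples. For a fixed policy, the value function is a series of Weierstrass type. Upper bounds on the smoothness of such series go back to Hardy [10], and are known over uniformly expanding or hyperbolic maps [11, 12]. Here the policy depends on the perturbation, and need not be hyperbolic, continuous or single-valued. The closest restriction on optimal dynamics is due to Montrucchio and Sorger [13], who bound entropy in terms of the discount rate under strong concavity.

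Our notion of genericity follows Hunt, Sauer and Yorke [14]. Random perturbations of this kind are also used in undiscounted ergodic optimization [15, 16]. The main estimate adapts the isolation lemma of Mulmuley, Vazirani and Vazirani [17] (see also [18]) to many simultaneous near ties. The reverse inequalities borrow Yomdin's idea of rescaling along an orbit [19], and the nonconcave case uses his reparametrization theorem.

Section 2 gives the definitions, and Sect. 3 proves the upper bound. Section 4 proves the reverse inequalities and relates the spreading rate to Lyapunov exponents. Tools from approximation theory are collected in the Appendices.

## 2 Dynamic Programs

Let $X\subset\mathbb{R}^d$ be compact, let $D:X\rightrightarrows X$ have nonempty values and a closed graph, and let $f:X\times X\to\mathbb{R}$ be continuous. A *path* is a sequence $\mathbf{x}=(x_t)_{t\ge0}$ with $x_{t+1}\in D(x_t)$. For $0<\beta<1$, put $b=\log(1/\beta)$ and

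$$J_\beta(\mathbf{x})=\sum_{t\ge0}\beta^tf(x_t,x_{t+1}),\qquad V(x)=\max\{J_\beta(\mathbf{x}):x_0=x\}.$$

The maximum exists by compactness. A path is optimal if and only if $x_{t+1}\in A^*(x_t)$ for all $t$, where

$$A^*(x)=\arg\max_{y\in D(x)}\{f(x,y)+\beta V(y)\}.$$

When $A^*$ is single-valued, we call it the *policy* and denote it by $g$. Balls $B(x,\delta)$ are closed, and "smooth" means $C^\infty$. The letter $C$ denotes varying constants independent of the horizon $T$. We set $b/0=\infty$ and $b/\infty=0$.

### 2.1 Two Exponents

**Definition 2.1** The *order* $\alpha(x)$ of $V$ at $x$ is the supremum of the $r\ge0$ for which there are a polynomial $P$ and a constant $C$ with

$$|V(x')-P(x')|\le C|x'-x|^r\quad\text{for all }x'\in X. \tag{1}$$

This is the usual pointwise Hölder exponent. It is at least $1$ if $V$ is Lipschitz near $x$ or differentiable at $x$, and at least $k$ if $V$ is $C^k$ near $x$.

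Let $S_t(x,\delta)$ be the set of states occupied at date $t$ by optimal paths starting in $B(x,\delta)$.

**Definition 2.2** A number $c>0$ is a *forecasting rate* at $x$ if there are radii $\rho_T\ge e^{-T}$ and integers $N_T$, with

$$\rho_T\to0\quad\text{and}\quad\log N_T=o(\log(1/\rho_T)),$$

such that, for all large $T$ and each $t\le T$, the set $S_t(x,e^{-cT})$ is covered by $N_T$ balls of radius $\rho_T$. The *spreading rate* $\lambda(x)\in[0,\infty]$ is the infimum of the forecasting rates at $x$.

Suppose that there is a continuous policy $g$ and that $x\in\operatorname{int}X$. For large $T$, the sets $S_t(x,e^{-cT})$ are connected, so such a covering bounds their diameters by $2N_T\rho_T\to0$. Hence $c$ is a forecasting rate if and only if

$$\max_{t\le T}\ \operatorname{diam}g^t\big(B(x,e^{-cT})\big)\to0. \tag{2}$$

Several balls are allowed in general because, without concavity, optimal paths can split at an indifference (Skiba) state without any expansion taking place.

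### 2.2 Generic Returns

Let $\mathcal Q_n$ be the set of half-open dyadic cubes of side $2^{-n}$ that meet $X$. Write $3Q$ for the union of $Q$ and all adjacent dyadic cubes of the same size. For each $n$, a point lies in at most $3^d$ of the sets $3Q$.

By translating and dilating one smooth function, we obtain functions $0\le\psi_Q\le1$ equal to $1$ on $Q$ and to $0$ outside $3Q$. Fix any $\sigma>0$, and put

$$w=\sigma\sum_{n\ge1}2^{-n^2}\sum_{Q\in\mathcal Q_n}\theta_Q\psi_Q, \tag{3}$$

where the $\theta_Q$ are independent and uniform on $[-1,1]$. Every realization is smooth, with $\|w\|_{C^k}\le C_k\sigma$.

Given a continuous $f_0$, a statement holds *for almost every $w$* if it holds with probability one for the return $f(x,y)=f_0(x,y)+w(x)$.

## 3 A Converse Envelope Theorem

If $V$ is close to a polynomial on a ball, then all optimal paths from that ball nearly solve one auxiliary problem. We first show that a problem with a random return rarely has many unrelated near solutions.

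### 3.1 Near Ties

Fix positive integers $n$, $T$ and $m$.

**Definition 3.1** A *$k$-fork* consists of paths $\mathbf{x}^0,\dots,\mathbf{x}^k$ and cubes $Q_1,\dots,Q_k\in\mathcal Q_n$ such that:

(i) for $i\ge1$, $\mathbf{x}^i$ visits $Q_i$ at some date $t\le T$;

(ii) for $i\ge0$ and $j\ne i$, $\mathbf{x}^i$ does not visit $3Q_j$ before date $T+m$.

The cubes of a fork are necessarily distinct.

**Lemma 3.1** *Let $f=f_0+w$, and suppose that $3^d\beta^m/(1-\beta)\le1/4$. Fix a ball $B$ meeting $X$, a polynomial $P$ and $\eta>0$. On paths starting in $B$, put $W(\mathbf{x})=J_\beta(\mathbf{x})-P(x_0)$. Outside an event of probability at most*

$$\left(\frac{2\eta\,|\mathcal Q_n|\,2^{n^2}}{\sigma\beta^T}\right)^k,$$

*there is no $k$-fork among the paths with $W\ge\sup W-\eta$.*

*Proof* Fix distinct cubes $Q_1,\dots,Q_k$. Condition on all coefficients in (3) except $\theta=(\theta_{Q_1},\dots,\theta_{Q_k})$, and put $a=\sigma2^{-n^2}$.

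Let $\Pi_i$ be the set of paths from $B$ that meet the requirements on $\mathbf{x}^i$ in Definition 3.1. These sets do not depend on $\theta$, and we may assume that they are nonempty. The functions $G_i=\sup_{\Pi_i}W$ are continuous in the coefficients. A fork with these cubes among the near solutions implies

$$|G_i(\theta)-G_0(\theta)|\le\eta,\qquad i=1,\dots,k. \tag{4}$$

Let $\theta$ and $\theta'$ both satisfy (4), and put $\Delta=\|\theta'-\theta\|_\infty$. After exchanging them if necessary, $\theta'_{Q_i}-\theta_{Q_i}=\Delta$ for some $i$.

Change $\theta$ to $\theta'$. A path in $\Pi_i$ gains at least $a\Delta\beta^T$ from the $i$th coefficient. The other coefficients affect it only from date $T+m$ on, and in total by at most

$$a\Delta\,3^d\beta^{T+m}/(1-\beta)\le a\Delta\beta^T/4.$$

The same quantity bounds the entire change for a path in $\Pi_0$. Thus $G_i-G_0$ increases by at least $a\Delta\beta^T/2$, and (4) gives $\Delta\le4\eta/(a\beta^T)$.

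The solutions of (4) therefore lie in a cube of that side, and have probability at most $(2\eta/(a\beta^T))^k$. Summing over the choices of cubes completes the proof. □

**Lemma 3.2** *If a set of paths contains no $k$-fork, then its members together visit at most $k\big(2\cdot3^d(T+m)+1\big)$ cubes of $\mathcal Q_n$ at dates $t\le T$.*

*Proof* For each visited cube $Q$, choose a path of the set that visits it by date $T$. Draw an arrow from $Q$ to another visited cube $Q'$ if this path visits $3Q'$ before date $T+m$.

At most $L=3^d(T+m)$ arrows leave each vertex, so every nonempty induced subgraph has a vertex with at most $2L$ neighbors. Select such a vertex, delete it and its neighbors, and repeat. If there are more than $k(2L+1)$ vertices, we obtain $k+1$ pairwise nonadjacent cubes $Q_0,\dots,Q_k$. Their paths, together with $Q_1,\dots,Q_k$, form a $k$-fork. □

### 3.2 The Bound on Smoothness

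**Theorem 3.1** *Let $X$ and $D$ be as in Sect. 2, and let $f_0$ be continuous. For almost every $w$, for every $\beta\in(0,1)$ and every $x\in X$,*

$$\alpha(x)\le\frac{\log(1/\beta)}{\lambda(x)}.$$

*More precisely, for each $c>b/\alpha(x)$ there is $K$ such that, for all large $T$, the optimal paths starting in $B(x,e^{-cT})$ stay until date $T$ in a union of at most $KT$ cubes of side $2^{-\lfloor T^{1/3}\rfloor}$.*

*Proof* We first remove a null set. For integers $M\ge2$ and $T\ge1$, let $\Gamma=e^{-2MT}\mathbb{Z}$. A *test problem* is a triple $(B,P',\beta')$ in which:

- $B$ is a ball meeting $X$, with center in $\Gamma^d$ and radius in $\Gamma\cap(0,1]$;
- $P'$ is a polynomial of degree at most $M$, with coefficients in $\Gamma\cap[-M,M]$;
- $\beta'\in\Gamma\cap(0,1-1/M]$.

There are at most $e^{C_1T}$ test problems, where $C_1$ depends only on $M$ and $X$.

Choose $m$ with $3^dM(1-1/M)^m\le1/4$, and choose $k>2M(C_1+1)$. Apply Lemma 3.1 to each test problem with

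$$n=\lfloor T^{1/3}\rfloor,\qquad\eta=(\beta')^Te^{-T/M}.$$

Since $|\mathcal Q_n|2^{n^2}=e^{o(T)}$, each exceptional event has probability at most $e^{-kT/(2M)}$ for large $T$. Their union has probability at most $e^{-T}$. By the Borel–Cantelli lemma, almost every $w$ has the following property: for every $M$ and all sufficiently large $T$, no test problem has a $k$-fork of $\eta$-optimal paths.

Fix such a $w$, and then $\beta$, $x$ and $c>b/\alpha(x)$. Choose $r>b/c$ and $P$ satisfying (1). Take $M$ larger than $b$, $c$, the degree of $P$ and the absolute values of its coefficients, and so large that

$$\beta<1-1/M,\qquad b+1/M<cr.$$

For large $T$, rounding gives a test problem such that

$$B(x,e^{-cT})\subset B\subset B(x,2e^{-cT}),\qquad\sup_X|P'-P|\le Ce^{-2MT},\qquad0\le\beta'-\beta\le e^{-2MT}.$$

On every path, $|J_{\beta'}-J_\beta|\le M^2\|f\|_\infty|\beta'-\beta|$. Hence every path from $B$ satisfies

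$$\big|[J_{\beta'}(\mathbf{x})-P'(x_0)]-[J_\beta(\mathbf{x})-V(x_0)]\big|\le C(e^{-crT}+e^{-2MT})\le\eta/2$$

for large $T$. The second bracket is nonpositive, and it vanishes on optimal paths. All optimal paths from $B$ are therefore $\eta$-optimal in the test problem.

These paths contain no $k$-fork. Since $k$ and $m$ do not depend on $T$, Lemma 3.2 gives the bound $KT$. As $\log(KT)=o(T^{1/3})$, the number $c$ is a forecasting rate at $x$. Thus $\lambda(x)\le b/\alpha(x)$, which is the stated inequality. □

**Application** For almost every $w$, the value function can be Lipschitz near $x$, or differentiable at $x$, only if $\beta e^{\lambda(x)}\le1$. So domination by the discount factor, measured along optimal paths, is generically necessary for the Lipschitz property in [4, Proposition 4.2] to survive the infinite horizon. Likewise, $V$ can be smooth only if $\lambda\equiv0$.

## 4 Exact Orders of Smoothness

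In this section, $X$ is convex with nonempty interior, and $f$ is the restriction of a smooth function on $\mathbb{R}^{2d}$. Propositions 4.1–4.4 involve no genericity. Two of them use a uniform interiority condition, related to Criterion 3.1 of [4].

**Criterion 4.1** (Interiority) *There is $\varepsilon_0>0$ such that $B(y,\varepsilon_0)\subset D(x')$ whenever $y\in A^*(x)$ and $x'\in X\cap B(x,\varepsilon_0)$.*

Under this criterion $V$ is Lipschitz, because a choice that is optimal at $x$ is feasible at nearby states. Optimal paths also satisfy the Euler equations

$$f_y(x_{t-1},x_t)+\beta f_x(x_t,x_{t+1})=0,\qquad t\ge1. \tag{5}$$

Let $U$ be the closed unit ball of $\mathbb{R}^d$, and put $[\varphi]_k^2=\sum_{|a|=k}\|\partial^a\varphi\|_{L^2(U)}^2$.

**Lemma 4.1** *Let $(x_t)$ be an optimal path from $x\in\operatorname{int}X$, and let $c>0$ and $A>1$. Suppose that for each large $T$ there are smooth maps $\varphi_0,\dots,\varphi_T:U\to\mathbb{R}^d$, bounded by $1$, such that:*

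(a) *for every $k\ge2$, $\max_t[\varphi_t]_k\le A^T$ once $T$ is large enough;*

(b) *the function $v_T=\sum_{t<T}\beta^tf(x_t+\varphi_t,x_{t+1}+\varphi_{t+1})$ satisfies $|V(x+e^{-cT}u)-v_T(u)|\le C\beta^T$ on $U$.*

*Then $\alpha(x)\ge b/c$, and $\max_t\|D\varphi_t(0)\|\le e^{o(T)}$.*

*Proof* By Lemma B.1 and the Sobolev embedding, $v_T$ and the $\varphi_t$ have $C^j$ norms at most $C_jA^T$, for every $j$ and all large $T$.

Given $\gamma>0$, choose $j$ with $Ae^{-\gamma j}\le\beta$. On $|u|\le e^{-\gamma T}$, the Taylor polynomial of $v_T$ of degree $j-1$ has error at most $C\beta^T$. Lemma A.1 gives $\alpha(x)\ge b/(c+\gamma)$, and we let $\gamma\downarrow0$.

For $j\ge2$, the Taylor polynomial of $\varphi_t$ of degree $j-1$ is bounded by $C_j$ on $|u|\le A^{-T/j}$. Its linear part is therefore at most $C_jA^{T/j}$. Since $j$ is arbitrary, the second claim follows. □

### 4.1 Programs with Binding Constraints

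When smooth binding constraints determine the choice, the policy is smooth even if the value function is not.

**Proposition 4.1** *Suppose that $A^*=\{g\}$, where $g$ is the restriction of a smooth map. Then $\alpha(x)\ge b/\lambda(x)$ at every $x\in\operatorname{int}X$.*

*Proof* Let $c$ be a forecasting rate at $x$, and put $\varphi_t(u)=g^t(x+e^{-cT}u)-g^t(x)$. By (2), $\varepsilon_T=\max_{t\le T}\|\varphi_t\|_\infty$ tends to zero. With $L=\sup_X\|Dg\|$ and $k\ge2$, Lemma B.1 gives

$$[\varphi_{t+1}]_k\le L[\varphi_t]_k+C_k\varepsilon_T(1+[\varphi_t]_k)\le(L+1)[\varphi_t]_k+1$$

for large $T$. Since $[\varphi_0]_k=0$, we obtain $[\varphi_t]_k\le(L+2)^t$. Condition (b) holds because $f$ is bounded. Lemma 4.1 gives $\alpha(x)\ge b/c$. □

### 4.2 Concave Dynamic Programming

The policy of a concave program need not be twice differentiable [3]. We therefore apply Lemma 4.1 to the solutions of truncated problems.

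**Proposition 4.2** *Suppose that the graph of $D$ is convex, that $D^2f\le-\kappa I$ on $X\times X$ for some $\kappa>0$, and that Criterion 4.1 holds. Then $\alpha(x)\ge b/\lambda(x)$ at every $x\in\operatorname{int}X$.*

*Proof* There is a continuous policy $g$. Let $\mathbf{y}$ be any path from a state $x'$. Its average with the optimal path is feasible, so strong concavity gives

$$\sum_t\beta^t|y_t-g^t(x')|^2\le\frac4\kappa\big(V(x')-J_\beta(\mathbf{y})\big). \tag{6}$$

Let $c$ be a forecasting rate at $x$, and let $\varepsilon_T\to0$ be the maximum in (2). Put $x_t=g^t(x)$ and $x'=x+e^{-cT}u$, where $u\in U$. Consider the paths from $x'$ that coincide with $(x_t)$ from date $T$ on.

One of them follows $g^t(x')$ for $t<T$. It is feasible for large $T$ by Criterion 4.1, and it loses at most $C\beta^T\varepsilon_T$, since $f$ and $V$ are Lipschitz. The best of these paths, which we write as $x_t+\varphi_t(u)$, loses no more. This proves condition (b) of Lemma 4.1. By (6), it also gives

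$$\max_{t\le T}\|\varphi_t\|_\infty\le\varepsilon_T':=\varepsilon_T+C\sqrt{\varepsilon_T}\to0.$$

The best path is thus interior, and satisfies (5) for $0<t<T$. It is smooth in $u$ by the implicit function theorem.

Apply $\partial^a$, with $|a|=k\ge2$, to these equations. Put $h_t=\partial^a\varphi_t$, so that $h_0=h_T=0$. By Lemma B.1, $(h_t)$ solves the linearized equations with right-hand sides $r_t$ satisfying

$$\|r_t\|_{L^2}\le C_k\varepsilon_T'\big(1+[\varphi_{t-1}]_k+[\varphi_t]_k+[\varphi_{t+1}]_k\big).$$

Multiply the $t$th equation by $\beta^{t-1}h_t$ and sum. The left-hand side is the second variation of the payoff in the direction $h$, which is at most $-\kappa\sum\beta^t|h_t|^2$. By the Cauchy–Schwarz inequality, $\sum\beta^t|h_t|^2\le C\sum\beta^t|r_t|^2$ at each $u$.

Integrating over $U$ and summing over $a$, we find that $Y=\sum_{t\le T}\beta^t[\varphi_t]_k^2$ satisfies

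$$Y\le C_k(\varepsilon_T')^2(1+Y).$$

Hence $Y\le1$ for large $T$. Condition (a) holds with $A=\beta^{-1/2}$, and Lemma 4.1 applies. □

### 4.3 Nonconcave Dynamic Programming

Without concavity, the reverse inequality cannot be expected at every state. At a Skiba state separating two attracting steady states, $V$ can have a kink while $\lambda$ vanishes. We prove the inequality almost everywhere, with no second-order condition and no continuity of the policy.

**Criterion 4.2** (Twist) *The matrix $f_{xy}$ is nonsingular on $X\times X$, and $f_x(x,\cdot)$ is injective on $X$ for every $x\in X$.*

For $d=1$, this holds whenever $f_{xy}>0$. It is not affected by the perturbation (3).

**Proposition 4.3** *Under Criteria 4.1 and 4.2, $\alpha(x)\ge b/\lambda(x)$ at Lebesgue almost every $x\in X$.*

*Proof* The graph of $A^*$ is compact. Near it, Criterion 4.2 and the implicit function theorem allow us to write (5) as

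$$(x_t,x_{t+1})=F(x_{t-1},x_t),$$

with $F$ smooth. Using a cutoff, extend $F$ to a smooth map of $\mathbb{R}^{2d}$ with compact support.

Fix rationals $c,\gamma>0$, a compact set $X_0\subset\operatorname{int}X$ and an integer $k\ge b/\gamma$. Let $\varepsilon$ be given by Theorem C.1. A *tube* is a set

$$\{z':|F^tz'-F^tz|\le\varepsilon\text{ for }0\le t<T\}.$$

Partition $\mathbb{R}^d$ into cubes of diameter $e^{-cT}$. Call a cube $Q$ *good* if it meets $X_0$ and the initial pairs $(x_0,x_1)$ of the optimal paths from $Q$ lie in at most $e^{\gamma T}$ tubes.

*Step 1. If $c$ is a forecasting rate at $x\in X_0$, then the cube containing $x$ is good for all large $T$.*

Let $L_F\ge2$ be a Lipschitz constant of $F$, and let $\ell$ be the largest integer with $4\rho_TL_F^\ell\le\varepsilon$. Then $\ell$ is comparable to $\log(1/\rho_T)$, so $\log N_T=o(\ell)$ and $\ell=O(T)$.

Classify the optimal paths from $B(x,e^{-cT})$ by the covering balls that they occupy at dates $j\ell$ and $j\ell+1$, for $0\le j\ell<T$. The initial pairs of each class lie in one tube. The number of classes is at most $N_T^{2(T/\ell+1)}=e^{o(T)}$.

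*Step 2. On a good cube $Q$, the function $V$ is within $C\beta^T$ of a maximum of $N\le Ce^{(2d+2)\gamma T}$ semialgebraic functions, with bounded complexity and bounded Lipschitz constants.*

Apply Theorem C.1 to each tube, and divide the domain of each chart $\tau$ into cubes of side comparable to $e^{-\gamma T}$. Retain the pieces whose image contains the initial pair of an optimal path from $Q$. Their number $N$ satisfies the stated bound.

For $u$ in a retained piece, the pairs $F^t\tau(u)$, $t<T$, are within $Ce^{-\gamma T}$ of the pairs of that optimal path. For large $T$, they form a feasible sequence by Criterion 4.1. Let $\xi(u)$ be its initial state, and put

$$I(u)=\sum_{t<T}\beta^tf(F^t\tau(u)).$$

Then $I(u)\le V(\xi(u))+C\beta^T$. If $\tau(u)$ is the initial pair of an optimal path, we also have $I(u)\ge V(\xi(u))-C\beta^T$.

The functions $\xi$ and $I$ have $C^k$ norms bounded independently of $T$. On the $i$th piece, they are therefore within $Ce^{-k\gamma T}\le C\beta^T$ of polynomials $\xi_i$ and $I_i$ of degree less than $k$. With $L$ a Lipschitz constant of $V$, define

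$$v_i(x')=\max_u\{I_i(u)-L|x'-\xi_i(u)|\},$$

where $u$ ranges over the closed $i$th piece. The $v_i$ are $L$-Lipschitz and semialgebraic, with complexity bounded in terms of $d$ and $k$. On $Q$, the upper bound for $I$ gives $v_i\le V+C\beta^T$, and the lower bound gives $\max_iv_i\ge V-C\beta^T$.

*Step 3. Conclusion.*

Rescale $Q$ to the unit cube, and apply Lemma C.1 with $A=e^{(4d+5)\gamma T}$. The exceptional subset of $Q$ has relative measure at most $CN^2/A\le Ce^{-\gamma T}$. At every other $x\in Q$, the function $V$ is within $C\beta^T$ of a polynomial of degree less than $k$ on $B(x,e^{-c'T})$, where $c'=c+(8d+11)\gamma$.

The exceptional subsets of all good cubes have total measure at most $Ce^{-\gamma T}$. Almost every $x$ thus belongs to them for only finitely many $T$. By Step 1 and Lemma A.1, $\alpha(x)\ge b/c'$ at almost every $x\in X_0$ at which $c$ is a forecasting rate. Let $c$ and $\gamma$ range over the positive rationals, and let $X_0$ exhaust $\operatorname{int}X$. □

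**Application** Let $d=1$ and $f_{xy}>0$, and assume Criterion 4.1. Optimal paths are then ordered at every date like their initial states. This follows from the usual exchange argument, together with the fact that paths which meet at a date $t\ge1$ have the same unique continuation by (5).

For each $t$, the images at date $t$ of disjoint intervals therefore have diameters summing to at most the length of $X$. Hence the set of $x$ for which $\operatorname{diam}S_t(x,e^{-cT})>e^{-cT/2}$ for some $t\le T$ has measure at most $CTe^{-cT/2}$. By the Borel–Cantelli lemma, $\lambda=0$ almost everywhere. In every such model, concave or not, $V$ has expansions of all orders at almost every state.

### 4.4 Lyapunov Exponents and the Exact Formula

In the settings of Propositions 4.1 and 4.2, the policy is $C^1$ on $\operatorname{int}X$; in the concave case, this is the theorem of Santos [2]. Define

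$$\chi(x)=\limsup_{t\to\infty}\frac1t\log\|Dg^t(x)\|.$$

For an ergodic $g$-invariant probability $\nu$, this equals the top Lyapunov exponent $\chi_\nu$ at $\nu$-almost every point.

**Proposition 4.4** *Under the hypotheses of Proposition 4.1 or 4.2, $\lambda(x)\ge\chi(x)$ at every interior state. For every ergodic invariant probability $\nu$, $\lambda(x)=\max\{\chi_\nu,0\}$ at $\nu$-almost every interior state.*

*Proof* Let $c$ be a forecasting rate at $x$. In the setting of Proposition 4.1, $Dg^T(x)=e^{cT}D\varphi_T(0)$, so Lemma 4.1 gives $\chi(x)\le c$.

In the concave setting, fix a vector $v$, and put $h_t=Dg^t(x)v$ and $E_t=\beta^t|h_t|^2$. The concave function $V$ is touched from below at $x$ by the smooth function $f(\cdot,x_1)+\beta V(x_1)$. The path $(x',x_1,x_2,\dots)$ therefore loses only $O(|x'-x|^2)$. By (6) and Fatou's lemma, $\sum E_t<\infty$.

Both $h_t$ and $h_t^T=e^{cT}D\varphi_t(0)v$ solve the linearized Euler equations for $0<t<T$. Their difference vanishes at date $0$ and equals $h_T$ at date $T$. The energy estimate in the proof of Proposition 4.2 gives

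$$\sum_{t<T}\beta^t|h_t-h_t^T|^2\le C_0E_T.$$

Let $c'>c$ and $q=\beta e^{2c'}$, and fix an integer $j>2C_0$. By Lemma 4.1, for large $T$,

$$E_{T-j}+\dots+E_{T-1}\le2C_0E_T+Cq^T.$$

If $q<1$, summing over $T>T_0$ yields $(j-2C_0)\sum_{t\ge T_0}E_t\le Cq^{T_0}$, so $E_t\le Cq^t$. If $q\ge1$, this bound is immediate. In both cases $|h_t|\le Ce^{c't}$, and hence $\chi(x)\le c$.

It remains to bound $\lambda$ from above. Take $\chi'>\max\{\chi_\nu,0\}$, and choose $p$ with $\int\log\|Dg^p\|\,d\nu<p\chi'$. For small $\rho>0$, the bounded function

$$\omega(y)=\log\big(\rho+\operatorname{Lip}(g^p|_{B(y,\rho)\cap X})\big)$$

also has integral less than $p\chi'$. By Birkhoff's theorem, for $\nu$-almost every $x$ there is an offset $i<p$ such that

$$\sum_{l<n}\omega(g^{i+lp}x)\le C+np\chi'\quad\text{for all }n.$$

By induction, $\operatorname{diam}g^t(B(x,\delta))\le Ce^{\chi't}\delta$ as long as the right-hand side is less than $\rho$. Every $c>\chi'$ is thus a forecasting rate at $x$. □

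Combining these propositions with Theorem 3.1 gives the exact order.

**Theorem 4.1** *Let $X$ be convex with nonempty interior, and let $f_0$ be smooth. For almost every $w$ and every $\beta\in(0,1)$, the equality*

$$\alpha(x)=\frac{\log(1/\beta)}{\lambda(x)}$$

*holds:*

(i) *at every interior state, if the perturbed program has a smooth policy;*

(ii) *at every interior state, if it satisfies the concavity and interiority hypotheses of Proposition 4.2;*

(iii) *at Lebesgue almost every state, if it satisfies Criteria 4.1 and 4.2.*

*In cases* (i) *and* (ii)*, for every ergodic invariant probability $\nu$, the order is $\log(1/\beta)/\max\{\chi_\nu,0\}$ at $\nu$-almost every interior state.*

**Application** In case (ii), consider a steady state at which $Dg$ has spectral radius $\mu>1$. The order there is exactly $\log(1/\beta)/\log\mu$, so $V$ is not $C^k$ if $\beta\mu^k>1$. The loss of smoothness found by Araujo [3] is therefore generic in the presence of instability. It occurs at some finite order whenever an ergodic invariant measure has a positive exponent, whether or not that measure is periodic or hyperbolic.

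For case (i), take $X=[0,1]$, $D(x)=[0,g(x)]$ and $f_0(x,y)=x$, where $g:[0,1]\to(0,1)$ is smooth and increasing. For small $\sigma$, the return is strictly increasing in $x$ and the policy is $g$. The constraint qualification of [4] holds everywhere. Nevertheless, at a fixed point with $\beta g'(x)>1$, the order is almost surely $\log(1/\beta)/\log g'(x)<1$.

## 5 Conclusions

For generic returns, an envelope theorem is also a statement about comparative dynamics. An expansion of order $r$ at a state forces nearby optimal paths to spread at a rate of at most $\log(1/\beta)/r$. In the three classes of Sect. 4, the spreading rate determines the order exactly.

We have not proved the reverse inequality for programs whose active constraints change along the path, nor for nonconcave programs without twist. Stochastic programs and real-analytic perturbations are also not covered.

## Appendices

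### Appendix A. Local Polynomial Approximation

The following is the standard telescoping argument of Campanato.

**Lemma A.1** *Let $x\in\operatorname{int}X$, $c>0$ and $k\in\mathbb N$. Suppose that, for all large $T$, there is a polynomial $P_T$ of degree at most $k$ with $|V-P_T|\le C\beta^T$ on $B(x,e^{-cT})$. Then $\alpha(x)\ge b/c$.*

*Proof* Take a noninteger $r\in(0,b/c)$, and put $\delta_T=e^{-cT}$. The difference $P_{T+1}-P_T$ is $O(\delta_T^r)$ on $B(x,\delta_{T+1})$. Its Taylor coefficients of degree $j$ at $x$ are therefore $O(\delta_T^{r-j})$.

For $j<r$, the coefficients of $P_T$ converge, with error $O(\delta_T^{r-j})$. For $j>r$, they are themselves $O(\delta_T^{r-j})$. The polynomial $P$ formed from the limits satisfies $|V-P|\le C\delta_T^r$ on $B(x,\delta_T)$. Since $V$ is bounded, (1) follows. □

### Appendix B. A Composition Estimate

We use the Gagliardo–Nirenberg inequalities on the ball $U$ [20]: for $1\le j\le k$,

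$$\|D^j\varphi\|_{L^{2k/j}}\le C_k\|\varphi\|_\infty^{1-j/k}\big([\varphi]_k+\|\varphi\|_\infty\big)^{j/k}.$$

They imply the following estimate of Moser type.

**Lemma B.1** *Let $G$ be smooth, let $z$ range over a compact set, and let $\varphi$ be smooth on $U$ with $\|\varphi\|_\infty\le\varepsilon\le1$. For $|a|=k\ge2$,*

$$\big\|\partial^a[G(z+\varphi)]-DG(z+\varphi)\,\partial^a\varphi\big\|_{L^2}\le C_k\varepsilon(1+[\varphi]_k).$$

*Proof* By the chain rule, the difference is a finite sum of terms. Each is a bounded function times a product of $l\ge2$ derivatives of $\varphi$, whose orders sum to $k$. By Hölder's inequality and the inequalities above, such a product has $L^2$ norm at most $C_k\varepsilon^{l-1}(1+[\varphi]_k)$. □

### Appendix C. Reparametrizations and Semialgebraic Functions

The following theorem is due to Yomdin [19] and Gromov [21]; see also Buzzi [22]. It is usually stated on a compact manifold, which here can be taken to be a large torus.

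**Theorem C.1** *Let $F:\mathbb{R}^q\to\mathbb{R}^q$ be smooth with compact support, and let $\gamma>0$ and $k\ge1$. There are $\varepsilon>0$ and $C$ with the following property. For all $z$ and $T$, the set*

$$\{z':|F^tz'-F^tz|\le\varepsilon\text{ for }0\le t<T\}$$

*is covered by the images of at most $Ce^{\gamma T}$ maps $\tau:[0,1]^q\to\mathbb{R}^q$ of class $C^k$, for which all derivatives of orders $1,\dots,k$ of $F^t\circ\tau$, $0\le t<T$, are bounded by $1$.*

The *complexity* of a semialgebraic set bounds the number and degrees of the polynomials in its description. That of a function is the complexity of its graph. We use four standard facts [23, 24], in which all bounds depend only on the complexity, $d$ and $k$.

1. Projections, boundaries and derivatives of order at most $k$ of semialgebraic objects are semialgebraic of bounded complexity. Boundaries of subsets of $\mathbb{R}^d$ have dimension less than $d$.
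2. A semialgebraic function is $C^{k+1}$ outside a closed semialgebraic set of bounded complexity and dimension less than $d$.
3. On any line, a semialgebraic function is monotone on each of boundedly many intervals that partition its domain.
4. For $\rho\le1$, the $\rho$-neighborhood of a semialgebraic subset of $[0,1]^d$ of dimension less than $d$ has measure at most $C\rho$.

**Lemma C.1** *Let $v_1,\dots,v_N$ be $L$-Lipschitz semialgebraic functions on $[0,1]^d$, and let $k\ge1$ and $A\ge2$. For every $y$ outside a set of measure at most $CN^2/A$, the ball $B(y,A^{-2})$ lies in the cube, and on it $\max_iv_i$ is within $CA^{-k}$ of a polynomial of degree less than $k$. Here $C$ depends only on $d$, $k$, $L$ and the complexity of the $v_i$.*

*Proof* Let $U_i$ be the set of interior points near which $v_i$ is $C^{k+1}$ and at which $|\partial^av_i|\le LA^{|a|}$ for $1\le|a|\le k$. At almost every point outside $U_i$, there are a multi-index $a$ with $1\le|a|<k$ and a coordinate $j$ such that

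$$|\partial^av_i|\le LA^{|a|}\quad\text{and}\quad|\partial_j\partial^av_i|>LA^{|a|+1}.$$

On an interval in direction $j$ where $\partial^av_i$ is monotone, such points have total length at most $2/A$. By Fact 3 and Fubini's theorem, the complement of $U_i$ has measure at most $C/A$.

Remove these complements. Remove also the $A^{-2}$-neighborhoods of the boundaries of all the sets $U_i$ and $\{v_i\ge v_j\}$. By Fact 4, the total measure removed is at most $CN^2/A$.

Let $y$ be a remaining point, and let $i$ attain the maximum at $y$. The ball $B(y,A^{-2})$ meets none of these boundaries. Hence it lies in $U_i$, and $v_i$ is the maximum throughout it. The Taylor polynomial of $v_i$ of degree $k-1$ at $y$ has error at most $CA^kA^{-2k}=CA^{-k}$ there. □

## References

1. Benveniste, L., Scheinkman, J.: On the differentiability of the value function in dynamic models of economics. Econometrica **47**, 727–732 (1979)
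2. Santos, M.: Smoothness of the policy function in discrete time economic models. Econometrica **59**, 1365–1382 (1991)
3. Araujo, A.: The once but not twice differentiability of the policy function. Econometrica **59**, 1383–1393 (1991)
4. Morand, O., Reffett, K., Tarafdar, S.: Generalized envelope theorems: applications to dynamic programming. J. Optim. Theory Appl. (2018). https://doi.org/10.1007/s10957-018-1241-5
5. Hinderer, K.: Lipschitz continuity of value functions in Markovian decision processes. Math. Methods Oper. Res. **62**, 3–22 (2005)
6. Maroto, J., Moran, M.: Lipschitz continuous dynamic programming with discount. Nonlinear Anal. **62**, 877–894 (2005)
7. Bardi, M., Capuzzo-Dolcetta, I.: Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations. Birkhäuser, Boston (1997)
8. Wang, T., Herbert, S., Gao, S.: Fractal landscapes in policy optimization. arXiv:2310.15418 (2023)
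9. Harder, H., Peitz, S.: On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432 (2024)
10. Hardy, G.H.: Weierstrass's non-differentiable function. Trans. Am. Math. Soc. **17**, 301–325 (1916)
11. Kaplan, J., Mallet-Paret, J., Yorke, J.: The Lyapunov dimension of a nowhere differentiable attracting torus. Ergod. Theory Dyn. Syst. **4**, 261–281 (1984)
12. Hadjiloucas, D., Nicol, M., Walkden, C.: Regularity of invariant graphs over hyperbolic systems. Ergod. Theory Dyn. Syst. **22**, 469–482 (2002)
13. Montrucchio, L., Sorger, G.: Topological entropy of policy functions in concave dynamic optimization models. J. Math. Econ. **25**, 181–194 (1996)
14. Hunt, B., Sauer, T., Yorke, J.: Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. Bull. Am. Math. Soc. **27**, 217–238 (1992)
15. Bochi, J., Zhang, Y.: Ergodic optimization of prevalent super-continuous functions. Int. Math. Res. Not. **2016**, 5988–6017 (2016)
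16. Gao, R., Shen, W., Zhang, R.: Typicality of periodic optimization over an expanding circle map. arXiv:2501.10949 (2025)
17. Mulmuley, K., Vazirani, U., Vazirani, V.: Matching is as easy as matrix inversion. Combinatorica **7**, 105–113 (1987)
18. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881 (2006)
19. Yomdin, Y.: Volume growth and entropy. Isr. J. Math. **57**, 285–300 (1987)
20. Nirenberg, L.: On elliptic partial differential equations. Ann. Scuola Norm. Sup. Pisa **13**, 115–162 (1959)
21. Gromov, M.: Entropy, homology and semialgebraic geometry. Astérisque **145–146**, 225–240 (1987)
22. Buzzi, J.: Intrinsic ergodicity of smooth interval maps. Isr. J. Math. **100**, 125–161 (1997)
23. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
24. Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics 1834. Springer, Berlin (2004)
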